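# The Exact Learning Rate Threshold for Multilayer BP Neural Networks with Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the range of constant learning rates for which back-propagation (BP) with the adaptive momentum coefficients of Zhang, Wu and Zheng is guaranteed to converge. Let $\eta$ be the learning rate, $s\eta$ the momentum factor, and $L$ a Lipschitz constant of the error gradient near the iterates. We find an explicit function $\Lambda$ such that weak convergence holds at every depth when $\eta L<\Lambda(s)$. For analytic activations, strong convergence follows unless the weights tend to infinity. The threshold is optimal: for every larger value of $\eta L$, and every depth, there is a logistic network on which the algorithm cycles.

## 1. Introduction

A momentum term is commonly added to the BP algorithm to damp oscillation. Zhang, Wu and Zheng [1] chose its coefficient adaptively, so that the length of the momentum term is $s$ times the length of the gradient step. The case $s=1$ corresponds to the average direction strategy of subgradient optimization [2].

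Convergence was studied in [1] for networks without a hidden layer, in [3] for one hidden layer, and by Xu and Xie [4] for two. The theorem of [4] requires $s<1$ and a learning rate below an unspecified multiple of $1-s$, and it leaves deeper networks open. General optimization theory gives more, because the algorithm is a gradient method with relative error $s$. The results of Khanh, Mordukhovich and Tran [5, Corollary 3.5] yield convergence for $s<1$ and $\eta L<2/(1+s)$. This is the best earlier condition known to us, and Vernimmen and Glineur [6] showed that $2/(1+s)$ cannot be increased for arbitrary relative errors. Other recent convergence theorems concern constant momentum coefficients [7] or decreasing learning rates [8].

In this paper we find the exact threshold $\Lambda(s)$ for the adaptive rule. It is strictly larger than $2/(1+s)$ for every $0<s<1$, it equals $1$ at $s=1$, and it drops to $0$ for $s>1$. For small $s>0$ it even exceeds the threshold $2$ of BP without momentum. In the new range the error can increase, and we replace it by a Lyapunov function that records the angle between each neuron's gradient and its previous step.

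Several of our tools come from earlier work. Lyapunov functions are derived from interpolation inequalities in [9]. Cycles are constructed by interpolation and cyclic symmetry in [10,11], and convergence conditions are matched with cycles for the heavy-ball method in [12]. Our passage from weak to strong convergence is the Łojasiewicz argument of [13]. To realize cycles in logistic networks we use duality, as in [14], and the complex poles of the activation, as in [15].

Section 2 states the algorithm and the results. Section 3 contains the proofs.

## 2. Momentum BP Algorithm and Its Convergence

Take a network with $N\ge2$ weight matrices $W_1,\dots,W_N$ and one output neuron. Let $g$ be the activation, and let $G$ apply $g$ to each coordinate. With all weights collected in a vector $\theta$, the output and the error on samples $(\xi^j,O^j)$, $O^j\in\mathbb R$, are

$$
\zeta(\theta,\xi)=G(W_NG(\cdots G(W_1\xi))),\qquad
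E(\theta)=\frac12\sum_{j=1}^J\big(O^j-\zeta(\theta,\xi^j)\big)^2 .
$$

Split $\theta$ into blocks $\theta_i$, one for the incoming weights of each neuron. Norms of vectors are Euclidean. Write

$$
p^k=\nabla E(\theta^k),\qquad \Delta^k=\theta^k-\theta^{k-1},\qquad d_i^k=\Delta_i^k/\|\Delta_i^k\|,
$$

with $d_i^k=0$ if $\Delta_i^k=0$. From arbitrary $\theta^0,\theta^1$, the algorithm is

$$
\Delta_i^{k+1}=-\eta p_i^k+\tau\|p_i^k\|\,d_i^k,\qquad k\ge1, \tag{1}
$$

where $\eta>0$ and $\tau=s\eta\ge0$. Thus the momentum coefficient of block $i$ is $\tau\|p_i^k\|/\|\Delta_i^k\|$. For $N=3$ this is the algorithm of [4].

We use two assumptions.

**(A1)** The functions $g,g',g''$ are bounded on $\mathbb R$.

**(A2)** There is $L>0$ such that, for every $k\ge1$, $\nabla E$ is $L$-Lipschitz on the closed ball $\mathcal B_k$ having $[\theta^k,\theta^{k+1}]$ as a diameter.

To define the threshold, consider the curve in the $(\alpha,b)$-plane formed by three arcs:

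$$
\begin{aligned}
&\text{I:}&&\alpha=2+\frac b{1+b},&&0\le b\le1;\\
&\text{II:}&&\alpha=1+\sqrt{\frac{3Q}{Q+1}},\quad b=1+\sqrt{\frac{Q(3-Q)}{Q+1}},&&3\ge Q\ge1;\\
&\text{III:}&&b=2,&&1+\sqrt{3/2}\ge\alpha\ge2 .
\end{aligned} \tag{2}
$$

Along this curve $2\le\alpha\le5/2$, and $b/\alpha$ increases strictly from $0$ to $1$. For $0\le s\le1$ we can therefore define $\Lambda(s)$ by requiring that

$$
(\alpha,b)=\big((1+s)\Lambda(s),\ (1-s)\Lambda(s)\big) \tag{3}
$$

lie on the curve. For $s>1$ we set $\Lambda(s)=0$. In particular, with $s_0=(\sqrt{3/2}-1)/(\sqrt{3/2}+3)\approx0.053$,

$$
\Lambda(s)=\frac2{1-s}\quad(0\le s\le s_0),\qquad
\Lambda(s)=\frac{2}{2s-1+\sqrt{2s^2-4s+3}}\quad(\tfrac37\le s\le1).
$$

**Theorem 2.1 (weak convergence).** Suppose that (A1) and (A2) hold and that

$$
\eta L<\Lambda(s). \tag{4}
$$

Then $E(\theta^k)$ converges and $\nabla E(\theta^k)\to0$. More precisely, with an absolute constant $C$,

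$$
\sum_{k\ge1}\|\nabla E(\theta^k)\|^2\le\frac{C\,\sup E}{\eta\,(\Lambda(s)-\eta L)}. \tag{5}
$$

**Theorem 2.2 (strong convergence).** In the setting of Theorem 2.1, suppose that $\|\theta^k\|$ does not tend to infinity. If the stationary points of $E$ are isolated, or if $g$ is real analytic, then $\theta^k$ converges to a stationary point $\theta^*$. In the analytic case, $\sum_k\|\Delta^k\|<\infty$ and $\|\theta^k-\theta^*\|=O(k^{-c})$ for some $c>0$.

**Theorem 2.3 (optimality).** Let $N\ge2$, $s\ge0$ and $\Lambda'>\Lambda(s)$. There are a network with $N$ weight matrices and activation $\sigma(t)=1/(1+e^{-t})$, a finite training set, initial weights, and numbers $\eta,L$ with $\eta L=\Lambda'$, such that (A2) holds and the iterates (1) are periodic with nonzero gradients. All weights above the first layer stay equal to $1$, and $\eta$ can be taken arbitrarily small.

**Remark 2.1.** Bounded weights above the first layer suffice for (A2). Let $\Omega_R$ be the convex set on which $W_2,\dots,W_N$ have Frobenius norm at most $R$. By (A1) and the chain rule, each entry of $\nabla E$ is a finite sum of products of functions that are bounded and Lipschitz on $\Omega_R$. Let $L$ bound both the norm and the Lipschitz constant of $\nabla E$ on $\Omega_{R+3}$. If the iterates lie in $\Omega_R$ and (4) holds, then $\|\Delta^{k+1}\|\le(\eta+\tau)L\le5/2$. Hence $\mathcal B_k\subset\Omega_{R+3}$, and (A2) follows.

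**Remark 2.2.** The statement in [4] bounds only the output weights, but the proof of its Lemma 3.2 also uses a bound on the middle layer. No learning rate condition can ignore that layer. Take $\zeta=\sin(w\sin(v\sin(u\xi)))$, the single sample $\xi=O=1$, and any $0\le\tau<\eta$. Then (1) has an orbit with $w=1$, $v=\pi/(\eta-\tau)$, and $u$ alternating between $0$ and $\pi$.

Theorem 2.2 also differs from the strong convergence statement of [4] in two respects. It excludes escape to infinity, as Lemma 3.6 of [4] needs to do (consider $f(x)=e^{-x}$, $x^k=\log k$). It does not call the limit a local minimum, since an orbit started at any stationary point stays there.

## 3. Proof of Theorems

When $s\le1$ we write $\Lambda=\Lambda(s)\ge1$ and take $(\alpha,b)$ from (3). Define

$$
(P,Q)=\Big(\frac{1-b}{1+b},\,1+2b\Big)\ \text{on arc I},\qquad (P,Q)=(0,1)\ \text{on arc III}.
$$

On arc II let $P=0$ and let $Q$ be the parameter in (2). Direct substitution gives

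$$
\Big(1+\frac1Q\Big)(\alpha-1)^2\le3-P,\qquad
3-Q=\begin{cases}(1+1/P)(b-1)^2,&b<1,\\ (1+1/Q)(b-1)^2,&b\ge1.\end{cases} \tag{6}
$$

Put $M=(5P+Q)/6$ and $x_\pm=\max(\pm x,0)$. For a unit vector $d$ define

$$
\Psi_d(p)=Q\langle p,d\rangle_+^2+P\langle p,d\rangle_-^2+M\big(\|p\|^2-\langle p,d\rangle^2\big),
$$

and set $\Psi_0(p)=P\|p\|^2$. In all cases $0\le\Psi_d(p)\le3\|p\|^2$.

### 3.1. Error function expansion

Assume (A2) and (4). The point

$$
y=\frac{\theta^k+\theta^{k+1}}2+\frac{p^{k+1}-p^k}{2L}
$$

belongs to $\mathcal B_k$. Expanding $E(y)$ about both iterates gives

$$
\begin{aligned}
E(y)&\le E(\theta^k)+\langle p^k,y-\theta^k\rangle+\tfrac L2\|y-\theta^k\|^2,\\
E(y)&\ge E(\theta^{k+1})+\langle p^{k+1},y-\theta^{k+1}\rangle-\tfrac L2\|y-\theta^{k+1}\|^2 .
\end{aligned}
$$

Subtracting, we obtain the standard interpolation inequality

$$
E(\theta^{k+1})-E(\theta^k)\le\tfrac12\langle p^k+p^{k+1},\Delta^{k+1}\rangle+\tfrac L4\|\Delta^{k+1}\|^2-\tfrac1{4L}\|p^{k+1}-p^k\|^2 .
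$$

Let $L'=\Lambda/\eta>L$ and $z^k=p^k+L'\Delta^{k+1}$. Since $-1/L\le-1/L'$, it follows that

$$
E(\theta^{k+1})-E(\theta^k)\le
\frac{\|z^k\|^2+2\langle p^{k+1},z^k\rangle-\|p^{k+1}\|^2-2\|p^k\|^2}{4L'}-\frac{L'-L}4\|\Delta^{k+1}\|^2 . \tag{7}
$$

The numerator is a sum over blocks, which we estimate one at a time.

### 3.2. Useful lemmas

**Lemma 3.1.** Let $0\le s\le1$, let $p,p'$ be vectors, and let $d$ be a unit vector or zero. Put

$$
\delta=\Lambda(-p+s\|p\|d),\qquad z=p+\delta,\qquad d'=\delta/\|\delta\|,
$$

with $d'=0$ if $\delta=0$. Then

$$
\|z\|^2+2\langle p',z\rangle-\Psi_{d'}(p')+\Psi_d(p)\le3\|p\|^2 . \tag{8}
$$

**Proof.** The case $p=0$ is immediate, so by homogeneity let $\|p\|=1$. If $b=0$, then $s=\Lambda=P=Q=M=1$ and $z=d$, and (8) follows from $2\langle p',z\rangle-\|p'\|^2\le\|z\|^2\le1$.

Assume $b>0$, so that $\delta\ne0$. Write $z=z_\parallel d'+z_\perp$ with $z_\perp\perp d'$, and set

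$$
H=\|z\|^2+\sup_{p'}\{2\langle p',z\rangle-\Psi_{d'}(p')\}.
$$

We must show that $H+\Psi_d(p)\le3$. If $d=0$, then $z=(\Lambda-1)d'$ with $1\le\Lambda\le\alpha$. So $H=(1+1/Q)(\Lambda-1)^2\le3-P$ by (6), as required.

Now let $\|d\|=1$. Put $u=(1-\langle p,d\rangle)/2$, $v=1-u$ and $\rho=\|\delta\|$. Then $-\langle p,\delta\rangle=u\alpha+vb$, and

$$
\begin{aligned}
\rho^2&=u\alpha^2+vb^2,&\qquad \|z\|^2&=u(\alpha-1)^2+v(b-1)^2,\\
\rho z_\parallel&=u\alpha(\alpha-1)+vb(b-1),& \|z_\perp\|^2&=(\alpha-b)^2uv/\rho^2 .
\end{aligned} \tag{9}
$$

The definition of $\Psi_d$ reads

$$
\Psi_d(p)=Pu+Qv-(Q-P)S,\qquad
S=\begin{cases}v(1-2u/3),&u\ge1/2,\\ u(7-10u)/3,&u\le1/2.\end{cases} \tag{10}
$$

If $b\ge1$, then $z_\parallel\ge0$, and maximizing over $p'$ gives

$$
H=(1+1/Q)\|z\|^2+(1/M-1/Q)\|z_\perp\|^2 .
$$

If $b<1$, the term $(1/P-1/Q)(z_\parallel)_-^2$ must be added. By (9),

$$
(z_\parallel)_-^2\le(1-b)^2v^2b^2/\rho^2=(1-b)^2\big(v-\alpha^2uv/\rho^2\big).
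$$

Using (6) and (9), we obtain in both cases

$$
H\le3-Pu-Qv+(Q-P)\frac{e\,uv}{\rho^2},\qquad
e=\frac1Q\Big[\frac{5(\alpha-b)^2}{5P+Q}-(1-b^2)_+\alpha^2\Big].
$$

By (10), it remains to prove $e\,uv/\rho^2\le S$. We first bound $e$.

Suppose $b\ge1$. On arc II, $(\alpha-1)^2-(b-1)^2=Q^2/(Q+1)$, so

$$
\alpha-b\le\frac{Q^2}{(Q+1)(\alpha-1)}=Q\sqrt{\frac{Q}{3(Q+1)}}\le\frac Q2 .
$$

The bound $\alpha-b\le Q/2$ also holds on arc III. Hence $e\le5/4$.

Suppose $b<1$. Put $W=(2+2b-b^2)^2\ge4$. Since $3-b+b^2\ge11/4$,

$$
(1+b)Qe=\frac{5W}{2(3-b+b^2)}-(1-b)(2+3b)^2\le\tfrac{10}{11}W-(1-b)(2+3b)^2 .
$$

On the other hand,

$$
(1-b)(2+3b)^2+2b^2(1+b)Q=W-b^2(1-b)+3b^4\ge W-\tfrac14\ge\tfrac{10}{11}W .
$$

Hence $e\le2b^2$. In this case we also have $\alpha\ge5b/2$.

In both cases $e\le\alpha^2/3$. For $u\ge1/2$ this gives $e\,uv/\rho^2\le v/3\le S$. For $u\le1/2$ and $b\ge1$ we have $\rho\ge1$, and so $e\,uv/\rho^2\le\frac43uv\le S$. For $u\le1/2$ and $b<1$ we have $\rho^2\ge b^2(1+5u)$ and $(7-10u)(1+5u)\ge7$, and so $S\rho^2\ge\frac73b^2u\ge e\,uv$. ∎

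**Lemma 3.2.** If $0\le\tau\le\eta$, the iterates (1) satisfy $\|\Delta^{k+1}\|\le(\eta+\tau)\|p^k\|$ and

$$
\|\Delta_i^{k+1}\|^2\le-(\eta+\tau)\langle p_i^k,\Delta_i^{k+1}\rangle, \tag{11}
$$

$$
\eta\|p^k\|\le\|\Delta^{k+2}\|+(\eta+\tau)\|p^{k+1}-p^k\| . \tag{12}
$$

**Proof.** The first bound is clear, and so is (11) when $d_i^k=0$ or $p_i^k=0$. Otherwise let $c$ be the cosine of the angle between $-p_i^k$ and $d_i^k$. The right side of (11) exceeds the left side by $\tau(\eta-\tau)(1-c)\|p_i^k\|^2\ge0$.

By (11), $\langle p_i^k,d_i^{k+1}\rangle\le0$. So the map $\Phi_i(q)=-\eta q+\tau\|q\|d_i^{k+1}$ satisfies $\|\Phi_i(p_i^k)\|\ge\eta\|p_i^k\|$. It is $(\eta+\tau)$-Lipschitz, and $\Phi_i(p_i^{k+1})=\Delta_i^{k+2}$. This proves (12) in each block, and Minkowski's inequality gives (12). ∎

The remaining lemmas serve Theorem 2.3. The first is a special case of the extension theorem of Wells.

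**Lemma 3.3** ([16]; see also [17])**.** Let $(X^k,Y^k)$ be finitely many pairs of vectors in $\mathbb R^m$. Suppose that, for all $k,j$,

$$
2|\langle Y^k+Y^j,X^j-X^k\rangle|\le L_0\|X^j-X^k\|^2-L_0^{-1}\|Y^j-Y^k\|^2 .
$$

Then there is $\phi:\mathbb R^m\to\mathbb R$ with $L_0$-Lipschitz gradient such that $\phi(X^k)=0$ and $\nabla\phi(X^k)=Y^k$ for all $k$.

Given $\phi:\mathbb R^m\to\mathbb R$ with $L_0$-Lipschitz gradient, define $f(X)=\sum_{a=1}^n\phi(Xe_a)$ on $m\times n$ matrices. Apply (1) to $f$, with the rows as blocks and with parameters $\eta_0$ and $s\eta_0$. We call a periodic orbit with nonzero gradients a *model cycle of level* $\eta_0L_0$.

**Lemma 3.4.** For every $s\ge0$ and $\Lambda'>\Lambda(s)$ there is a model cycle of level less than $\Lambda'$.

**Proof.** For $s\le1$ take $\eta_0=\Lambda$. A scalar block with gradient $p$ then moves by $-\alpha p$ if its previous step has the sign of $-p$, and by $-bp$ if that step has the sign of $p$. Rows of length two are identified with complex numbers.

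*Case 1: $b=2$.* Take $m=n=1$ and $\phi(x)=x^2/2$. Then $1,-1$ is a cycle of level $\Lambda$.

*Case 2: $0<b\le1$.* Take $m=n=1$ and $\phi'(x)=\operatorname{sgn}(x)\min\{|x|,(2-|x|)_+\}$. Since $\phi'(\alpha-1)=1/(1+b)$, the points $1,\ 1-\alpha,\ -1,\ \alpha-1$ form a cycle of level $\Lambda$.

*Case 3: $b=0$.* Take $m=1$, $n=2$ and $\phi(x)=x^2/2$. The iteration is $x^{k+1}=|x^k|d^k$, which has the cycle $x^k=e^{\mathrm ik\pi/3}$ of level $1=\Lambda$.

*Case 4: $1<b<2$.* Here $1<Q<3$. Put

$$
\gamma=\frac{\alpha-1}Q,\qquad r=\frac{b-1}Q,\qquad\kappa=\frac b{1+r},\qquad
D=\alpha-\kappa\gamma=1+\frac{\gamma(Q-1)}{1+r}.
$$

Then $1/2<\gamma<\sqrt{3/2}$, $0<r<1$ and $\kappa\ge1$. Since $\gamma^2-r^2=1/(Q+1)$, we have $\gamma\le1+r$, and hence $1\le D\le Q$.

We first study a single pulse, defined for $k\in\mathbb Z$ by

$$
p_k=\begin{cases}0,&k<0,\\1,&k=0,\\-\gamma(-r)^{k-1},&k\ge1,\end{cases}
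\qquad
x_k=\begin{cases}D,&k\le0,\\ \kappa p_k,&k\ge1.\end{cases}
$$

Its steps are $x_1-x_0=-\alpha$ and $x_{k+1}-x_k=-bp_k$ for $k\ne0$. For $j\ge1$ let

$$
A_j=\sum_k(x_{k+j}-x_k)^2,\quad B_j=\sum_k(p_{k+j}-p_k)^2,\quad I_j=\sum_k(p_k+p_{k+j})(x_{k+j}-x_k). \tag{13}
$$

We claim that

$$
2|I_j|\le A_j-B_j\qquad(j\ge1). \tag{14}
$$

Put $T=\sum_{k\ge1}p_k^2=3/(Q^2+2Q-3)$ and $S_j=p_1+\dots+p_j$. Summing geometric series gives

$$
\begin{aligned}
A_j&=jD^2-2D\kappa S_j+2\kappa^2T(1-(-r)^j),\\
B_j&=2-2p_j+2T(1-(-r)^j),\\
I_j&=\kappa p_j-D(1+S_j).
\end{aligned}
$$

Thus $A_j-B_j\pm2I_j=jD^2+c_\pm+c'_\pm(-r)^j$ for some constants $c_\pm,c'_\pm$. Because $-r\le(-r)^j\le r^2$, it suffices to check $j=1$ and $j=2$.

For $j=1$ we have $I_1=-\alpha+D\gamma\le-1$. The numbers $z_k=p_k+x_{k+1}-x_k$ vanish for $k<0$ and equal $Qp_{k+1}$ for $k\ge0$. Therefore

$$
A_1-B_1+2I_1=\sum_k\big(z_k^2+2p_{k+1}z_k-p_{k+1}^2-2p_k^2\big)=(Q^2+2Q-3)T-3=0,
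$$

and (14) holds with equality.

For $j=2$ we have $I_2=\gamma-1-\gamma(1-r)(Q-D)$, so

$$
2\gamma-1-Q\gamma\le I_2\le\gamma-1 .
$$

The terms of $A_2-B_2$ with $k\ge1$ are nonnegative because $\kappa\ge1$. The terms with $k=-2,-1$ add up to $\alpha^2-\gamma^2-1\ge2Q\gamma$. Hence

$$
A_2-B_2\ge2Q\gamma+\big[(\alpha-b\gamma)^2-(1-\gamma r)^2\big],
$$

where $\alpha-b\gamma=1-\gamma r+\gamma(Q-1)(1-r)$. If $\gamma\le1$, the bracket is nonnegative and $|I_2|\le Q\gamma$. If $\gamma>1$, the bracket is at least $-1$ and $|I_2|\le Q\gamma-1$. This proves (14).

We now make the pulse periodic. Let $m$ be large and even. Put $\tilde p_k=p_k$ for $0\le k<m$, and extend by $\tilde p_{k+m}=-\tilde p_k$. Put $\tilde x_k=x_k-(D+x_m)/2$ for $0\le k\le m$, and extend by $\tilde x_{k+m}=-\tilde x_k$.

The step $\tilde x_{k+1}-\tilde x_k$ is $-\alpha\tilde p_k$ when $m$ divides $k$, and $-b\tilde p_k$ otherwise. Since $m$ is even, $\tilde p_{k-1}$ and $\tilde p_k$ have the same sign exactly when $m$ divides $k$. So these are the steps prescribed by (1). Consequently

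$$
X^k=(\tilde x_k,\dots,\tilde x_{k+m-1}),\qquad Y^k=(\tilde p_k,\dots,\tilde p_{k+m-1})
$$

give a model cycle of period $2m$, with $n=1$, as soon as $Y^k=\nabla\phi(X^k)$ for a suitable $\phi$.

Fix $L_0>1$ with $\Lambda L_0<\Lambda'$. Let $\tilde A_j,\tilde B_j,\tilde I_j$ be the sums (13) for the new sequences, taken over any $m$ consecutive indices. The summands have period $m$. By Lemma 3.3 we only need

$$
2|\tilde I_j|\le L_0\tilde A_j-\tilde B_j/L_0\qquad(1\le j\le m). \tag{15}
$$

On $1\le k\le m$, the sequence $\tilde x_k$ differs from the constant $-D/2$ by a vector whose norm is bounded independently of $m$. Hence, with $C$ independent of $j$ and $m$,

$$
\tilde A_j^{1/2}\ge D\sqrt j-C,\qquad \tilde B_j\le C,\qquad|\tilde I_j|\le C\tilde A_j^{1/2}.
$$

So (15) holds for $j_0\le j\le m$, where $j_0$ does not depend on $m$. For fixed $j<j_0$, summing over $-m/2\le k<m/2$ shows that $(\tilde A_j,\tilde B_j,\tilde I_j)\to(A_j,B_j,I_j)$ as $m\to\infty$. The limit satisfies (15) strictly, by (14) and $A_j>0$. Thus (15) holds for large $m$.

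*Case 5: $s>1$.* Take $\eta_0=1$ and $m=n=2$. Let $\nu$ be a root of unity with $\operatorname{Im}\nu>0$ and $s|1-\nu|<1$. By the intermediate value theorem, the equation $\beta=s|\beta-\nu|$ has roots $0<\beta_1<1<\beta_2\le s/(s-1)$.

Put $\kappa_j=(\beta_j-\nu)(1-\bar\nu)$. Since $\operatorname{Im}\kappa_j=(\beta_j-1)\operatorname{Im}\nu$, we can write $\operatorname{Im}\kappa_1=-c_1^2$ and $\operatorname{Im}\kappa_2=c_2^2$ with $c_1,c_2>0$. Define

$$
\phi(y)=\tfrac12(\operatorname{Re}\kappa_1)y_1^2+c_1c_2y_1y_2+\tfrac12(\operatorname{Re}\kappa_2)y_2^2,
$$

and let $X^k$ have the rows $x_1^k=c_2\nu^k$ and $x_2^k=-\mathrm ic_1\nu^k$. The gradient in row $j$ is $\kappa_jx_j^k=(\beta_j-\nu)\Delta_j^k$. The momentum coefficient is therefore $\beta_j$, and (1) gives the next step $\nu\Delta_j^k$, as required. The level of this cycle is $O(|1-\nu|)$, which can be made smaller than $\Lambda'$. ∎

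Next consider a logistic network with $m$ neurons in the first hidden layer and one neuron in each later layer. Its weights above the first layer are $\omega=(v_1,\dots,v_m,w_3,\dots,w_N)$. Let $F(y;\omega)$ be its output when $y\in\mathbb R^m$ is the vector of inputs to the first hidden layer. Put $\omega^0=(1,\dots,1)$.

**Lemma 3.5.** Let $K\subset\mathbb R^m$ be a closed ball. For $\lambda\ne0$ and $\beta\in\mathbb R^m$ define

$$
\Theta_{\lambda,\beta}(x)=\big(F,\ \nabla_\omega F,\ \lambda^{-1}\beta F\big),
$$

where $F$ and $\nabla_\omega F$ are evaluated at $(\lambda x+\beta;\omega^0)$. These maps span a dense subspace of $C^2(K;\mathbb R^{2m+N-1})$.

**Proof.** Let $T$ be a continuous linear functional that vanishes on all these maps. By the Hahn–Banach theorem and the density of polynomials, it suffices to show that each scalar component $T_c$ vanishes on all monomials $x^\nu$.

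Attach to $T_c$ the homogeneous polynomials $\sum_{|\nu|=k}T_c(x^\nu)\chi^\nu/\nu!$ in $\chi\in\mathbb C^m$. For fixed $\beta=y$, expand $T\Theta_{\lambda,y}=0$ in powers of $\lambda$. The coefficient of $\lambda^k$, $k\ge-1$, gives

$$
q_0(\partial_y)F+\sum_{i=1}^mq_i(\partial_y)\partial_{v_i}F+\sum_{j=2}^{N-1}\tilde q_j(\partial_y)\partial_{w_{j+1}}F+\sum_{i=1}^my_i\,r_i(\partial_y)F=0 \tag{16}
$$

for all $y\in\mathbb R^m$. Here $q_0,q_i,\tilde q_j$ are the attached polynomials of degree $k$ (zero if $k=-1$), and the $r_i$ are those of degree $k+1$. We show that all of them vanish.

Put $h_i=\sigma(y_i)$, $t_1=t=\sum_ih_i$ and $t_{j+1}=\sigma(t_j)$. Write $\Gamma(t)=t_N$ and $\gamma_j=t_j/t_j'$, where $t_j'=dt_j/dt=\prod_{i=2}^jt_i(1-t_i)$. Then

$$
F=\Gamma(t),\qquad\partial_{v_i}F=h_i\Gamma'(t),\qquad\partial_{w_{j+1}}F=\gamma_j(t)\Gamma'(t),
$$

and $\partial_{y_i}=\chi_i\partial_{h_i}$ with $\chi_i=h_i(1-h_i)$. So (16) takes the form

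$$
U_0(h)+\sum_iU_i(h)\log\frac{h_i}{1-h_i}=0,\qquad U_i=r_i(\partial_y)F\quad(i\ge1).
$$

The complex numbers $t$ for which $t_1,\dots,t_N$ are all finite form an open set $\mathcal D\supset\mathbb R$ with countable complement. Each of $U_0,\dots,U_m$ is holomorphic on the connected set $\{h\in\mathbb C^m:\sum_ih_i\in\mathcal D\}$. Fix all variables but $h_i$ in $(0,1)$. Since $\log h_i$ does not agree with a function meromorphic at $0$, we get $U_i=0$ for $i\ge1$. Then $U_0=0$ as well.

Let $\mathcal P$ be the set of $t$ for which $t_1,\dots,t_{N-1}$ are finite and $t_{N-1}\in\mathrm i\pi+2\pi\mathrm i\mathbb Z$. Its points are obtained by choosing $t_{N-1}$ and then, successively, any $t_j\in\sigma^{-1}(t_{j+1})$. At each stage the choices form a coset of $2\pi\mathrm i\mathbb Z$ consisting of nonreal numbers. Since $\sigma'$ has no zeros, $\Gamma$ has a simple pole at each point of $\mathcal P$, and the $\gamma_j$ are holomorphic there.

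The functions $1,\gamma_2,\dots,\gamma_{N-1}$ are linearly independent on $\mathcal P$. This is trivial for $N=2$. For $N\ge3$, multiply a relation $c_1+\sum_jc_j\gamma_j=0$ by $t_2'$. The result is $c_1t_2(1-t_2)+c_2t_2$ plus terms depending only on $t_3,\dots,t_{N-1}$. Varying $t_2$ in its coset gives $c_1=c_2=0$. Multiplying instead by $t_3'$ and varying $t_3$ then gives $c_3=0$, and so on.

Fix $t^*\in\mathcal P$. The coefficient of the pole of order $k+2$ in $U_0$ must vanish, so

$$
\sum_iq_i(\chi)h_i+\sum_j\tilde q_j(\chi)\gamma_j(t^*)=0\qquad\text{whenever }\sum_ih_i=t^* .
$$

Shifting $t^*$ by $2\pi\mathrm i\mathbb Z$ leaves the numbers $\gamma_j(t^*)$ unchanged. Thus this polynomial in $h$ vanishes on infinitely many parallel hyperplanes, and hence everywhere. Linear independence now gives $\tilde q_j=0$ and $\sum_iq_i(\chi)h_i=0$. Replacing one $h_i$ by $1-h_i$ preserves $\chi$, and subtraction gives $q_i=0$.

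We are left with relations $q(\partial_y)F=0$, where $q$ is $q_0$ or one of the $r_i$. The highest pole shows that $q(\chi)=0$ on the same hyperplanes. Hence $q=0$. ∎

### 3.3. Proof of Theorems

**Proof of Theorem 2.1.** Condition (4) forces $s\le1$. Define

$$
V_k=E(\theta^k)+\frac1{4L'}\sum_i\Big(\|p_i^k\|^2-\Psi_{d_i^k}(p_i^k)\Big).
$$

Apply Lemma 3.1 to each block, with $\delta=L'\Delta_i^{k+1}$, and insert the result in (7). Together with the bounds on $\Psi_d$, this gives

$$
V_{k+1}\le V_k-\frac{L'-L}4\|\Delta^{k+1}\|^2,\qquad |V_k-E(\theta^k)|\le\frac{\|p^k\|^2}{2L'} . \tag{17}
$$

Since $(\eta+\tau)L'=\alpha\le5/2$, inequality (12) and (A2) give

$$
\eta\|p^k\|\le\|\Delta^{k+2}\|+\tfrac52\|\Delta^{k+1}\| . \tag{18}
$$

We next bound $V_k$. By (A1), $\bar E=\sup E$ is finite. The point $\theta^k+\Delta^{k+1}/\alpha$ lies in $\mathcal B_k$, so (11) and (A2) yield

$$
0\le E\Big(\theta^k+\frac{\Delta^{k+1}}\alpha\Big)\le\bar E-\frac{L'}{2\alpha^2}\|\Delta^{k+1}\|^2 .
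$$

With (18) and $\eta L'\ge1$, this implies $\|p^k\|^2\le154L'\bar E$. Hence $|V_k|\le78\bar E$.

Summing (17) now gives $\sum_{k\ge1}\|\Delta^{k+1}\|^2\le624\bar E/(L'-L)$. Since $\eta^2(L'-L)=\eta(\Lambda-\eta L)$, inequality (18) turns this into (5). In particular $p^k\to0$. The sequence $V_k$ is monotone and bounded, and $V_k-E(\theta^k)\to0$, so $E(\theta^k)$ converges. ∎

**Proof of Theorem 2.2.** The iterates have an accumulation point $\theta^*$. By Theorem 2.1, every accumulation point is stationary and $\Delta^k\to0$. A sequence whose steps tend to zero converges to any isolated accumulation point that it has [5, Lemma 3.3]. This settles the case of isolated stationary points.

Let $g$, and hence $E$, be analytic. Łojasiewicz's inequality (see [13]) provides $\vartheta\in(1/2,1)$ and a ball $\mathcal U$ about $\theta^*$ on which $|E-E(\theta^*)|^\vartheta\le C\|\nabla E\|$. Below, $c$ and $C$ denote positive constants independent of $k$.

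The numbers $R_k=V_k-E(\theta^*)$ decrease to $0$. By (17) and (18),

$$
R_k-R_{k+2}\ge c\|p^k\|^2 .
$$

If $\theta^k\in\mathcal U$, then also $R_k^\vartheta\le C\|p^k\|$, by the second part of (17) and the boundedness of $p^k$. For such $k$, concavity gives

$$
R_k^{1-\vartheta}-R_{k+2}^{1-\vartheta}\ge(1-\vartheta)R_k^{-\vartheta}(R_k-R_{k+2})\ge c\|\Delta^{k+1}\| \tag{19}
$$

when $R_k>0$. When $R_k=0$ we have $p^k=0$, and both outer members of (19) vanish.

Choose $k_0$ so that $\|\theta^{k_0}-\theta^*\|+2R_{k_0}^{1-\vartheta}/c$ is less than the radius of $\mathcal U$. Summing (19) shows by induction that all later iterates lie in $\mathcal U$, and that

$$
\sum_{j\ge k}\|\Delta^{j+1}\|\le CR_k^{1-\vartheta}\qquad(k\ge k_0).
$$

So the sequence has finite length and converges to $\theta^*$. Finally, $R_k-R_{k+2}\ge cR_k^{2\vartheta}$ for $k\ge k_0$. By convexity, $R_{k+2}^{1-2\vartheta}-R_k^{1-2\vartheta}$ is then bounded below by a positive constant as long as $R_{k+2}>0$. Hence $\|\theta^k-\theta^*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$. ∎

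**Proof of Theorem 2.3.** Take a model cycle $X^k$ from Lemma 3.4, with data $\phi,m,n,\eta_0,L_0$, and put $L_1=\Lambda'/\eta_0>L_0$. Let $Z$ be the finite set of columns of the $X^k$. Let $K\subset\mathbb R^m$ be a closed ball containing all columns of all matrices in the balls with diameters $[X^k,X^{k+1}]$.

For a map $\Theta=(\Theta_0,\Theta_\omega,\Theta_1,\dots,\Theta_m)$, split as in Lemma 3.5, define

$$
\mathcal T\Theta=\big(\nabla\Theta_0(z),\ \Theta_\omega(z),\ \nabla\Theta_1(z),\dots,\nabla\Theta_m(z)\big)_{z\in Z}.
$$

This is a continuous linear map from the $C^2$ maps on $K$ onto a finite-dimensional space. By Lemma 3.5, finitely many vectors $\mathcal T\Theta_{\lambda,\beta}$ span that space. Fix such a family.

Mollifying $\phi$ gives functions with Hessian norm at most $L_0$ whose gradients converge to $\nabla\phi$. For such a function $\hat\phi$, approximate $(\hat\phi,0,0)$ by Lemma 3.5. The value of $\mathcal T$ on the approximation can be made arbitrarily close to $\mathcal T(\phi,0,0)$, and the difference can be removed by a small combination of the fixed family. We obtain a finite sum $\Theta=\sum_jc_j\Theta_{\lambda_j,\beta_j}$ such that the vectors $\mathcal T\Theta_{\lambda_j,\beta_j}$ span the target space and

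$$
\mathcal T\Theta=\mathcal T(\phi,0,0),\qquad\max_K\|\nabla^2\Theta_0\|<L_1 . \tag{20}
$$

Let $\psi=(B,\omega)$, where $B$ is an $m\times m$ matrix, and let $\psi^0=(I,\omega^0)$. Put

$$
\zeta_j(x,\psi)=F(\lambda_jx+B\beta_j;\omega).
$$

By the chain rule, $\mathcal T\Theta_{\lambda_j,\beta_j}$ lists exactly the partial derivatives of $\zeta_j$ with respect to $x$, $\omega$ and $B$ at the points $(z,\psi^0)$, $z\in Z$. Consider

$$
\varphi=\sum_jc_j'\zeta_j+\frac1{2\mu}\sum_j\zeta_j^2 .
$$

By (20) and the spanning property, for large $\mu$ we can choose $c_j'=c_j+O(1/\mu)$ so that

$$
\nabla_x\varphi(z,\psi^0)=\nabla\phi(z),\quad\nabla_\psi\varphi(z,\psi^0)=0\quad(z\in Z),\qquad
\max_K\|\nabla_x^2\varphi(\cdot,\psi^0)\|<L_1 . \tag{21}
$$

Fix such $\mu$ and $c_j'$.

For $\varepsilon>0$, give the network $n+m$ inputs and write $W_1=(\varepsilon X\ \ B)$. Train it on the samples

$$
\xi^{j,a}=(\lambda_je_a/\varepsilon,\ \beta_j),\qquad O^{j,a}=-\mu c_j',\qquad 1\le a\le n .
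$$

The output on $\xi^{j,a}$ is $\zeta_j(Xe_a,\psi)$, so

$$
E=\text{const}+\mu\sum_{a=1}^n\varphi(Xe_a,\psi).
$$

At $\theta^k=(\varepsilon X^k,\psi^0)$, the gradient with respect to the weights $(\varepsilon X,\psi)$ is $\big((\mu/\varepsilon)\nabla f(X^k),0\big)$ by (21). Therefore $\theta^k$ is a periodic orbit of (1), with nonzero gradients, for $\eta=\eta_0\varepsilon^2/\mu$ and $\tau=s\eta$.

On the balls $\mathcal B_k$, the columns of $X$ lie in $K$ and $\psi-\psi^0=O(\varepsilon)$. There $(\varepsilon^2/\mu)\nabla^2E$ differs by $O(\varepsilon)$ from the block diagonal matrix whose blocks are $\nabla_x^2\varphi(Xe_a,\psi^0)$, $1\le a\le n$, and $0$. By (21), for all small $\varepsilon$, (A2) holds with $L=L_1\mu/\varepsilon^2$. Then $\eta L=\eta_0L_1=\Lambda'$. ∎

## 4. Conclusion

For BP networks of any depth with the adaptive momentum rule (1), the condition $\eta L<\Lambda(s)$ guarantees convergence, and no larger threshold does so even for the logistic activation. In particular, the momentum factor may equal the learning rate, while no convergence guarantee in terms of $\eta L$ exists once it is larger.

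The optimality is a worst-case statement over widths and over training sets with real targets. Our theorems do not decide the boundary case $\eta L=\Lambda(s)$ for networks, or whether the threshold changes when the targets are confined to the range of the activation.
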